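\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\Oeq}{\Omega_{\rm eq}}

\title{A One-Martingale Proof of the Generalization Error Bounds\\
for Picard-Type Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Picard-type operator learning fits the solution operator of a nonlinear parabolic
partial differential equation (PDE) by minimizing an empirical risk over truncated
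Picard iterations. Taniguchi and Sonoda bounded the risk of this procedure in terms
of the empirical Rademacher complexity of the Picard class. Their proof invokes
symmetrization, the bounded-difference inequality, and Maurer's vector contraction
inequality. In this paper, we give a short, self-contained proof that invokes none of
the three. We replace the centered losses by random signed sums of predictions, one
trajectory at a time, and place a bounded random variable between consecutive
stages. A single telescoping sum then shows that the excess risk, minus a multiple
of the empirical complexity, is dominated by a scalar martingale with bounded
increments. The theorem follows at full strength, for both fully and finitely
observed inputs, with the explicit constant $C=17$ and a smaller truncation term.
\end{abstract}

\section{Introduction}
Operator learning seeks to recover a map between function spaces, typically the
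solution operator of a PDE, from examples. For a nonlinear parabolic equation on a
short time interval, that map is the limit of a contractive Picard iteration. One can
therefore take as hypotheses the $\ell$-step iterations of all equations in a given
class. The data consist of $n$ independent trajectories, each evaluated at $q$ query
points.

The main theorem of \citet[Theorem~5.1]{TS2026} bounds the risk of the resulting
empirical minimizer. Its statistical term has three features that a proof must
respect. It measures the predictors and not their losses, it is computed on the
observed sample, and its constant does not depend on $q$. The known proof reaches
such a term through an intermediate object, the Rademacher complexity of the loss
class. Symmetrization introduces this object, concentration replaces its mean by its
empirical value, and vector contraction removes it again. Can the empirical process
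be compared with the complexity of the predictors directly?

This paper makes the direct comparison. Given losses $f(b)$ and a bounded function
$h(b)$ of the predictor $b$, consider
\begin{equation}\label{eq:V-intro}
V=\sup_b\{h(b)+f(b)\}+\sup_c\{h(c)-f(c)\}.
\end{equation}
On average over the data, $V$ dominates $\sup_b\{2h(b)+\E f(b)-f(b)\}$. For every
value of the data, $V$ is dominated by the Rademacher average in which the centered
loss is replaced by a signed sum of predictions. Finally, $V$ stays in an interval
no longer than the range of the loss. Each of these facts takes a few lines, and
together they give the high-probability bound in one pass through the sample.

The simplification has three parts. First, one telescoping sum takes the place of the
three empirical-process theorems. No ghost sample, complexity of the loss class, or
two-sided deviation bound appears. Second, one scalar recursion takes the place of
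the two truncation lemmas and the continuous-dependence estimate. Third, the proof
needs no outside result beyond textbook facts such as the inequalities of H\"older
and Markov; Banach's fixed point theorem serves only to define the target.

\section{Related Work}
The approximation theory of neural operators that follow Picard iteration is due to
\citet{Furuya2025}. The separation between an abstract hypothesis class and its
implementation comes from \citet{Sonoda2025depth}. The closest work is
\citet{TS2026}, to whom the setting and the theorem belong. Their Appendix~D follows
the standard route to Rademacher bounds
\citep{McDiarmid1989,BartlettMendelson2002,Maurer2016}. Symmetrization and bounded
differences are also the basis of the formalization by \citet{Sonoda2025lean} and of
the recent exposition by \citet{Bandeira2026}.

Several of our elementary steps are borrowed. The upper bound on \eqref{eq:V-intro}
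is the two-point step in the proof by \citet{MeirZhang2003} of the contraction
principle \citep[Theorem~4.12]{LedouxTalagrand1991}, in the vector form of
\citet{Maurer2016}. The fourth-moment bound for a random signed sum goes back to
\citet{Littlewood1930}, and the exponential estimate for martingales is that of
\citet{Hoeffding1963} and \citet{Azuma1967}. Suprema that mix losses with Rademacher
terms are used as potentials in online learning by \citet{Rakhlin2012}.
\citet{RakhlinSridharan2015} obtain tail bounds by dominating a supremum pathwise by
a scalar martingale.

What we add is the observation that the two-point quantity \eqref{eq:V-intro} of the
contraction proof can also do the work of symmetrization and of the passage to the
empirical complexity. This leads to the pathwise inequality \eqref{eq:pathwise},
which we have not seen elsewhere.

\section{Problem Setting}\label{sec:setting}
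We recall the setting of \citet{TS2026}. Let $D\subset\mathbb R^d$ be a bounded
Lipschitz domain and $Q_T:=D\times(0,T)$. An equation $\partial_tu+Au=F(u)$,
$u(0)=u_0$, is specified by a pair $\omega=(A,F)$ in a class $\Oeq$. We write
$S_A(t)$ for the semigroup of the linear part and $\|\cdot\|_\infty$ for the supremum
norm on $D$ or $Q_T$.

\subsection{Target Operator Class}
Let $U_{0,R}:=\{v\in C(D):\|v\|_\infty\le R\}$ and
$U_M:=\{u\in C([0,T];C(D)):\|u\|_\infty\le M\}$. The Picard map with initial datum
$v$ is
\[
\mathcal T_{\omega,v}[u](t):=S_A(t)v+\int_0^tS_A(t-\tau)F(u(\tau))\,d\tau .
\]

\begin{assumption}\label{ass:contraction}
The constants $R,M,T,C_S>0$ and $\delta\in(0,1)$ are such that, for all
$\omega\in\Oeq$, $v,v'\in U_{0,R}$ and $u,u'\in U_M$,
\begin{enumerate}[(a)]
\item $\mathcal T_{\omega,v}[u]\in U_M$ and
$\|\mathcal T_{\omega,v}[u]-\mathcal T_{\omega,v}[u']\|_\infty\le\delta\|u-u'\|_\infty$;
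\item $\|\mathcal T_{\omega,v}[u]-\mathcal T_{\omega,v'}[u]\|_\infty\le C_S\|v-v'\|_\infty$.
\end{enumerate}
\end{assumption}

The data come from an unknown $\omega_\ast\in\Oeq$. The target operator
$\mathcal G_\ast$ sends $u_0\in U_{0,R}$ to the unique fixed point of
$\mathcal T_{\omega_\ast,u_0}$ in $U_M$.

\subsection{Data Distribution}
Initial data have a law $\Pi$ on a ball $U_0\subset U_{0,R}$ of $H^{s_0}(D)$,
$s_0>d/2$, and query points have a law $\mu$ on $Q_T$. The sample consists of
independent blocks
\[
W_i=(u_{0,i},z_{i,1},\ldots,z_{i,q})\sim\Pi\otimes\mu^{\otimes q},\qquad i=1,\ldots,n.
\]
The learner sees the query points, the labels
$y_{i,j}:=\mathcal G_\ast(u_{0,i})(z_{i,j})$, and the inputs $a_i:=Pu_{0,i}$. With
full information, $P$ is the identity. With finite observations, $P=P_m$, where
$P_mu_0:=(u_0(\xi_1),\ldots,u_0(\xi_m))$ for fixed sensors $\xi_1,\ldots,\xi_m\in D$.

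\subsection{Population and Empirical Risks}
For a predictor $b(a,z)$, put
\[
L_P[b]:=\E_{u_0\sim\Pi,\,z\sim\mu}\bigl|b(Pu_0,z)-\mathcal G_\ast(u_0)(z)\bigr|^2,
\qquad
\widehat L_P[b]:=\frac1{nq}\sum_{i=1}^n\sum_{j=1}^q|b(a_i,z_{i,j})-y_{i,j}|^2 .
\]
These are written $L,\widehat L_{n,q}$ when $P$ is the identity and
$L_m,\widehat L_{m,n,q}$ when $P=P_m$. An operator $\Gamma$ is identified with the
predictor $(u_0,z)\mapsto\Gamma(u_0)(z)$. \citet{TS2026} clip the empirical loss at a
level of at least $4M^2$. This has no effect, because the empirical risk is only
evaluated on $[-M,M]$-valued predictors. As in that paper, predictors and suprema
over a class are understood to be measurable.

\section{Picard Classes and Their Approximation Error}\label{sec:picard}
Let $\mathcal E_m$ be a class of reconstruction maps $E:\mathbb R^m\to U_0$, and let
the superscript $[\ell]$ denote $\ell$-fold composition. The two Picard classes are
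\begin{align*}
\mathcal B^{\Oeq}_\ell
&:=\bigl\{(v,z)\mapsto\mathcal T^{[\ell]}_{\omega,v}[0](z):\omega\in\Oeq\bigr\},\\
\mathcal B^{\Oeq}_{m,\ell}
&:=\bigl\{(a,z)\mapsto\mathcal T^{[\ell]}_{\omega,E(a)}[0](z):
\omega\in\Oeq,\ E\in\mathcal E_m\bigr\}.
\end{align*}
Their members take values in $[-M,M]$ by Assumption~\ref{ass:contraction}(a). Set
$\varepsilon_{\rm rec}^2(m):=\inf_{E\in\mathcal E_m}\E_{u_0\sim\Pi}\|E(P_mu_0)-u_0\|_\infty^2$.
One estimate covers both classes; see Appendix~\ref{app:picard} for its proof.

\begin{lemma}[Picard error with perturbed initial data]\label{lem:picard}
Under Assumption~\ref{ass:contraction}, for all $u_0,v\in U_{0,R}$ and
$\ell\in\mathbb N$,
\begin{equation}\label{eq:picard}
\bigl\|\mathcal T^{[\ell]}_{\omega_\ast,v}[0]-\mathcal G_\ast(u_0)\bigr\|_\infty
\le M\delta^\ell+\frac{C_S}{1-\delta}\|v-u_0\|_\infty .
\end{equation}
In particular,
\begin{equation}\label{eq:approx}
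\inf_{b\in\mathcal B^{\Oeq}_\ell}L[b]\le M^2\delta^{2\ell},
\qquad
\inf_{b\in\mathcal B^{\Oeq}_{m,\ell}}L_m[b]
\le2M^2\delta^{2\ell}+\frac{2C_S^2}{(1-\delta)^2}\varepsilon_{\rm rec}^2(m).
\end{equation}
\end{lemma}

\section{Generalization Error Bounds}\label{sec:main}
Let $\operatorname{embed}$ and $\operatorname{embed}_m$ assign an implemented
predictor, such as a neural operator, to each member of $\mathcal B^{\Oeq}_\ell$ and
$\mathcal B^{\Oeq}_{m,\ell}$, respectively. Their errors are
\[
\varepsilon_{\rm imp}:=\sup_{b\in\mathcal B^{\Oeq}_\ell}
\bigl|L[\operatorname{embed}b]-L[b]\bigr|,
\qquad
\varepsilon_{\rm imp}^m:=\sup_{b\in\mathcal B^{\Oeq}_{m,\ell}}
\bigl|L_m[\operatorname{embed}_mb]-L_m[b]\bigr| .
\]
Let $\sigma_{i,j}$ be independent uniform signs, independent of the sample. The
trajectory-normalized empirical Rademacher complexity of a class $\mathcal B$ is
\[
\Rad(\mathcal B):=\E_\sigma\sup_{b\in\mathcal B}
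\frac1{n\sqrt q}\sum_{i=1}^n\sum_{j=1}^q\sigma_{i,j}\,b(a_i,z_{i,j})\ \ge0 .
\]
We abbreviate $\Rad^{\Oeq}:=\Rad(\mathcal B^{\Oeq}_\ell)$, with $a_i=u_{0,i}$, and
$\Rad^{\Oeq}_m:=\Rad(\mathcal B^{\Oeq}_{m,\ell})$, with $a_i=P_mu_{0,i}$.

\begin{theorem}[Generalization error bounds]\label{thm:main}
Under Assumption~\ref{ass:contraction}, for each $\zeta\in(0,1)$ there is an event of
probability at least $1-\zeta$ on which both of the following hold.
\begin{enumerate}[\rm (i)]
\item Every minimizer $\widehat b_\ell$ of $\widehat L_{n,q}$ over
$\mathcal B^{\Oeq}_\ell$ satisfies
\[
L[\operatorname{embed}\widehat b_\ell]
\le\varepsilon_{\rm imp}+M^2\delta^{2\ell}
+14M\Rad^{\Oeq}+17M^2\sqrt{\frac{\log(2/\zeta)}n}.
\]
\item Every minimizer $\widehat b_{m,\ell}$ of $\widehat L_{m,n,q}$ over
$\mathcal B^{\Oeq}_{m,\ell}$ satisfies
\[
L_m[\operatorname{embed}_m\widehat b_{m,\ell}]
\le\varepsilon_{\rm imp}^m+2M^2\delta^{2\ell}
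+\frac{2C_S^2\,\varepsilon_{\rm rec}^2(m)}{(1-\delta)^2}
+14M\Rad^{\Oeq}_m+17M^2\sqrt{\frac{\log(2/\zeta)}n}.
\]
\end{enumerate}
\end{theorem}

Theorem~5.1 of \citet{TS2026} states the same bounds with a universal constant $C$ in
place of $14$ and $17$, and with $\delta^{2\ell}/(1-\delta)^2$ in place of
$\delta^{2\ell}$. It therefore follows with $C=17$. The statistical part of the proof
is the next proposition.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Let $P$ be either observation map, let $\mathcal B$ be a nonempty class of
$[-M,M]$-valued predictors, and let $\zeta\in(0,1)$. With probability at least
$1-\zeta$, every minimizer $\widehat b$ of $\widehat L_P$ over $\mathcal B$ satisfies
\[
L_P[\widehat b]\le\inf_{b\in\mathcal B}L_P[b]
+14M\Rad(\mathcal B)+17M^2\sqrt{\frac{\log(1/\zeta)}n}.
\]
\end{proposition}

The proof passes from the supremum $Z_0$ of the centered losses to the supremum $Z_n$
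of the signed predictions by replacing one block at a time. A variable $V_k$ of the
form \eqref{eq:V-intro} lies, after suitable averaging, between $Z_{k-1}$ and $Z_k$.
Summing over $k$ bounds $Z_0-14Mn\Rad(\mathcal B)$ by a martingale whose increments
are at most $12M^2$ in absolute value. Appendix~\ref{app:main} contains the complete
proofs of the proposition and the theorem.

\begin{remark}[Why $V_k$ is needed]
For general classes one cannot first prove a bound with $\E\Rad(\mathcal B)$ and then
appeal to concentration of $\Rad(\mathcal B)$, since that concentration is not
uniform in $q$. For example, let $n\ge2$, let $\mu$ have no atoms, and let
$a_i\in\{0,1\}$ equal $1$ with probability $1/n$. Let $\mathcal B$ consist of all
$[-M,M]$-valued predictors that are continuous in $z$ and vanish for $a=0$. Almost
surely, $\Rad(\mathcal B)=(M\sqrt q/n)\sum_ia_i$. This variable has mean $M\sqrt q/n$
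but vanishes with probability at least $1/4$. In contrast, $V_k$ moves by at most
$4M^2$ when $W_k$ changes, whatever the value of $q$.
\end{remark}

\section{Conclusion}
The generalization error bounds for Picard-type operator learning follow from one
scalar recursion and one martingale. The recursion controls truncation and
reconstruction together. The martingale compares the excess risk directly with the
empirical complexity of the Picard class. The scaling rules and the Fourier neural
operator bound of \citet[Corollary~5.3 and Theorem~7.4]{TS2026} use their main
theorem only through its statement, so they can be based on the present proof without
change.

\appendix

\section*{Limitations}
We simplify a proof and improve its constants, but the rates are unchanged and the
numerical constants are not optimized. Like the original theorem, the result concerns
minimization over the abstract Picard class. The implementation error and the
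Rademacher complexity still have to be estimated in each application.

\section{Picard Error Bound: Proof of Lemma~\ref{lem:picard}}\label{app:picard}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
Put $u:=\mathcal G_\ast(u_0)$ and
$e_k:=\|\mathcal T^{[k]}_{\omega_\ast,v}[0]-u\|_\infty$, so that
$e_0=\|u\|_\infty\le M$. Since $u=\mathcal T_{\omega_\ast,u_0}[u]$, adding and
subtracting $\mathcal T_{\omega_\ast,v}[u]$ and using
Assumption~\ref{ass:contraction} gives
\[
e_{k+1}\le\delta e_k+C_S\|v-u_0\|_\infty .
\]
Iteration yields \eqref{eq:picard}. The first bound in \eqref{eq:approx} is the case
$v=u_0$. For the second, take $v=E(P_mu_0)$, use $(x+y)^2\le2x^2+2y^2$, integrate,
and take the infimum over $E\in\mathcal E_m$.
\end{proof}

\section{Generalization Error Bounds: Proofs of Proposition~\ref{prop:oracle} and
Theorem~\ref{thm:main}}\label{app:main}

Write $\sigma_k:=(\sigma_{k,1},\ldots,\sigma_{k,q})$. The symbols $\E_{W_k}$ and
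$\E_{\sigma_k}$ denote integration over the indicated variable alone. We put
$\E_k:=\E[\,\cdot\mid W_1,\ldots,W_k]$, which integrates over the later blocks and
over \emph{all} the signs. All suprema are over $\mathcal B$.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Set $\tau:=M^2\sqrt{\log(1/\zeta)/n}$. Since $\sqrt{288}<17$, we can fix a nonrandom
$b_0\in\mathcal B$ with $L_P[b_0]\le\inf_bL_P[b]+(17-\sqrt{288})\tau$. Define
\begin{align*}
f_i(b)&:=\frac1q\sum_{j=1}^q
\Bigl(|b(a_i,z_{i,j})-y_{i,j}|^2-|b_0(a_i,z_{i,j})-y_{i,j}|^2\Bigr),\\
g_i(b)&:=\frac{14M}{\sqrt q}\sum_{j=1}^q\sigma_{i,j}\,b(a_i,z_{i,j}),
\end{align*}
and $\bar f(b):=\E f_i(b)=L_P[b]-L_P[b_0]$. Each squared error lies in $[0,4M^2]$, so
both $|f_i(b)|$ and $|f_i(b)-f_i(c)|$ are at most $4M^2$. For $k=0,\ldots,n$, let
\[
Z_k:=\sup_b\Bigl\{\sum_{i\le k}g_i(b)+\sum_{i>k}\bigl(\bar f(b)-f_i(b)\bigr)\Bigr\}.
\]
Then $\E_nZ_n=14Mn\Rad(\mathcal B)$. An empirical minimizer has
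$\sum_if_i(\widehat b)\le0$, and hence $n\bar f(\widehat b)\le Z_0$. It therefore
suffices to show that
\begin{equation}\label{eq:goal}
\mathbb P\bigl(Z_0-\E_nZ_n>\sqrt{288}\,n\tau\bigr)\le\zeta .
\end{equation}

\medskip\noindent\textbf{Step 1: Two predictors on one block.}
Fix $b,c\in\mathcal B$, and put $r_j:=(b-c)(a_k,z_{k,j})$ and
$\theta:=\sum_j\sigma_{k,j}r_j$. Expanding the powers gives
$\E_{\sigma_k}\theta^2=\|r\|_2^2$ and $\E_{\sigma_k}\theta^4\le3\|r\|_2^4$. H\"older's
inequality $\E\theta^2\le(\E|\theta|)^{2/3}(\E\theta^4)^{1/3}$ then gives
$\|r\|_2\le\sqrt3\,\E_{\sigma_k}|\theta|$. The squared loss is $4M$-Lipschitz on
$[-M,M]$, and $4\sqrt3<7$. Hence
\begin{equation}\label{eq:pair}
f_k(b)-f_k(c)\le\frac{4M}q\sum_{j=1}^q|r_j|\le\frac{4M}{\sqrt q}\|r\|_2
\le\frac12\,\E_{\sigma_k}|g_k(b)-g_k(c)| .
\end{equation}

\medskip\noindent\textbf{Step 2: Replacing one block.}
Fix $k\in\{1,\ldots,n\}$ and define $h$ by
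$2h:=\sum_{i<k}g_i+\sum_{i>k}(\bar f-f_i)$. This function involves neither $W_k$ nor
$\sigma_k$, and
\[
Z_{k-1}=\sup_b\{2h(b)+\bar f(b)-f_k(b)\},\qquad Z_k=\sup_b\{2h(b)+g_k(b)\}.
\]
We claim that $V_k:=\sup_b\{h(b)+f_k(b)\}+\sup_c\{h(c)-f_k(c)\}$ satisfies
\begin{equation}\label{eq:sandwich}
\E_{W_k}Z_{k-1}\le\E_{W_k}V_k,\qquad
V_k\le\E_{\sigma_k}Z_k,\qquad
0\le V_k-2\sup_bh(b)\le4M^2 .
\end{equation}
For the first claim, split the supremum:
\[
Z_{k-1}\le\sup_b\{h(b)+\bar f(b)\}+\sup_c\{h(c)-f_k(c)\}.
\]
The first term on the right is at most $\E_{W_k}\sup_b\{h(b)+f_k(b)\}$, so the claim
follows on applying $\E_{W_k}$. For the second, test $Z_k(\sigma_k)$ and
$Z_k(-\sigma_k)$ at two predictors $b$ and $c$, in whichever order gives the larger
sum:
\[
Z_k(\sigma_k)+Z_k(-\sigma_k)\ge2h(b)+2h(c)+|g_k(b)-g_k(c)| .
\]
Averaging over $\sigma_k$ and using \eqref{eq:pair}, we get
$\E_{\sigma_k}Z_k\ge h(b)+h(c)+f_k(b)-f_k(c)$. The supremum of the right-hand side
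over $b,c$ is $V_k$. For the third claim, take $b=c$ for the lower bound and use
$f_k(b)-f_k(c)\le4M^2$ for the upper bound.

\medskip\noindent\textbf{Step 3: Summing over the blocks.}
Apply $\E_{k-1}$ to the first inequality in \eqref{eq:sandwich} and $\E_k$ to the
second. This gives
\[
\E_{k-1}Z_{k-1}-\E_kZ_k\le-(\E_k-\E_{k-1})V_k .
\]
Sum over $k$ and add the identity $Z_0-\E_0Z_0=\sum_k(\E_k-\E_{k-1})Z_0$, which holds
because $Z_0$ contains no signs. We obtain
\begin{equation}\label{eq:pathwise}
Z_0-\E_nZ_n\le\sum_{k=1}^n\Delta_k,
\qquad
\Delta_k:=(\E_k-\E_{k-1})(Z_0-V_k).
\end{equation}
Here $\Delta_k$ is a function of $W_1,\ldots,W_k$, and $\E_{k-1}\Delta_k=0$. Changing
$W_k$ alone changes $Z_0$ by at most $8M^2$, and it changes $V_k$ by at most $4M^2$
by \eqref{eq:sandwich}. By independence, $\Delta_k$ is an average of such changes of
$Z_0-V_k$, so $|\Delta_k|\le12M^2$.

For $\lambda>0$, bounding $e^{\lambda x}$ by its chord on $[-12M^2,12M^2]$ gives
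$\E_{k-1}e^{\lambda\Delta_k}\le\cosh(12M^2\lambda)\le e^{72M^4\lambda^2}$. Iterate
this bound and use Markov's inequality with $\lambda=s/(144nM^4)$, where $s>0$:
\[
\mathbb P\Bigl(\sum_{k=1}^n\Delta_k>s\Bigr)
\le e^{-\lambda s+72nM^4\lambda^2}
=\exp\Bigl(-\frac{s^2}{288nM^4}\Bigr).
\]
For $s=\sqrt{288}\,n\tau$ the right-hand side equals $\zeta$. Together with
\eqref{eq:pathwise}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:oracle}, with $\zeta/2$ in place of $\zeta$, to
$\mathcal B^{\Oeq}_\ell$ with $P$ the identity and to $\mathcal B^{\Oeq}_{m,\ell}$
with $P=P_m$. The two conclusions hold together with probability at least $1-\zeta$.
Bound the two infima by \eqref{eq:approx}. Finally, by definition, passing from a
predictor to its implementation increases the risk by at most
$\varepsilon_{\rm imp}$ in case (i) and by at most $\varepsilon^m_{\rm imp}$ in
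case (ii).
\end{proof}

\end{document}
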